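\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Trim Turnpikes, Cyclic Variables and Non-Abelian Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trim primitives are the natural candidates for turnpikes in optimal control problems with symmetry. We study when they are turnpikes if both endpoints are prescribed, at a distance up to a multiple of the horizon $T$. For every simply connected symmetry group, and under controllability and coercivity assumptions, bounded optimal solutions are nearly optimal for a problem with cyclic variables on all but a fraction $O(T^{-\kappa})$ of the time windows of a given length. We then consider fully actuated mechanical systems whose costs are uniformly convex in shape, velocities and accelerations. On a connected Lie group, the solutions of all such problems spend time $o(T)$ away from the trim manifold if and only if the Lie algebra has neither a noncompact simple quotient nor a quotient of Euclidean motions. In particular, the property fails for $SE(2)$ and $SE(3)$. If the criterion holds and the algebra is metabelian, the time is bounded. An example of derived length three shows that it can otherwise grow like a power of $T$.
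\end{abstract}

\section{Introduction}

Many mechanical systems are invariant under a Lie group \cite{MR}. The simplest instance is that of cyclic variables, where the group is abelian. Motions generated by the symmetry under a constant input are called trim primitives, and motion planning with primitives composes long trajectories from trims and short maneuvers \cite{FDF}. It is natural to ask whether optimal trajectories have the same structure.

This is a turnpike question; see \cite{TZ} for a survey. Following work on velocity turnpikes \cite{FFOW}, Faulwasser, Fla\ss kamp, Ober-Bl\"obaum, Schaller and Worthmann \cite{FFOSW} introduced manifold turnpikes for optimal control problems (OCPs) with cyclic variables. They derived the property from a dissipativity assumption and named general symmetry groups as the next step. Fla\ss kamp, Maslovskaya, Ober-Bl\"obaum and Wembe \cite{FMOW} obtained exponential trim turnpikes, also for non-abelian groups, from a reduced problem on the quotient by the group. Such a quotient does not see a terminal constraint on the group variable. For abelian groups, terminal constraints were treated by Tr\'elat \cite{Tre} and in \cite{MOW} under nondegeneracy assumptions. For non-abelian groups the terminal constraint is nonconvex, and a distant target determines which trims are used.

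The closest geometric result is due to Ammann \cite[Theorem~2.1]{Amm}. For invariant Riemannian metrics on the product of a nilpotent group and a compact manifold, he showed that bi-infinite minimal geodesics project to minimal geodesics modulo the commutator subgroup. His proof combines the conservation of central momenta with the fact that large displacements along commutators are cheap.

We prove three results. They are uniform in the endpoints, whose distance may grow linearly with the horizon.
\begin{enumerate}
\item For every simply connected Lie group, and under controllability and coercivity, bounded optimal solutions are nearly optimal on most time windows for a problem with cyclic variables (Theorem~\ref{thm:cyclic}). Hence dissipativity analysis with cyclic variables, as in \cite{FFOSW}, yields turnpike estimates for non-abelian symmetries. No convexity or full actuation is needed here.
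\item For fully actuated systems with uniformly convex costs, we determine exactly which connected Lie groups force optimal solutions to stay near trims for all but a time $o(T)$ (Theorem~\ref{thm:class}). The turnpike is then given by a family of steady-state problems. For the metabelian groups in this class the exceptional time is bounded.
\item In derived length three, the exceptional time can grow like a power of $T$, even for a quadratic cost (Theorem~\ref{thm:example}).
\end{enumerate}
Like Ammann, we use that certain displacements are cheap, and we take the necessary length estimates from Guivarc'h and Osin. The idea of shortening a curve and then repairing its endpoint layer by layer comes from sub-Riemannian geometry \cite{LM,HL}. The additional point here is that the errors caused by arbitrarily many shortcuts, however far apart, can be repaired at boundedly many of their sites. This does not require the errors to be central, and it uses no optimality system.

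Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:cyclic}, \ref{sec:trim} and~\ref{sec:example} contain the three results, and Section~\ref{sec:end} lists open questions.

\medskip\noindent\textbf{Notation}: $G$ is a connected Lie group with Lie algebra $\g$ and a left-invariant Riemannian distance $d$, and $|g|\doteq d(e,g)$. The length of a coset is the least length of its elements. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, and $\mu$ for the outer Lebesgue measure. Constants $C$ may change from line to line, but never depend on the horizon or on the particular solution.

\section{Control systems with Lie group symmetry}\label{sec:setting}

\subsection{The optimal control problem}

We consider the system
\begin{equation}\label{eq:sys}
\dot y=f(y,u),\qquad \dot g=g\,\xi(y,u)
\end{equation}
with reduced state $y\in\R^n$, group variable $g\in G$, input $u\in U\subseteq\R^m$ and body velocity $\xi\in\g$. Put $z\doteq(y,u)$. The maps $f,\xi$ and the stage cost $\ell$ are continuous on $\R^{n+m}$. A \emph{process} is a measurable input together with an absolutely continuous solution of \eqref{eq:sys}. Left translation of $g$ maps processes to processes of the same cost. For $T\ge1$ we study
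\begin{equation}\label{eq:OCP}\tag{OCP}
\boxed{\begin{gathered}
\min\ \int_0^T\ell(z(t))\dd t\quad\text{subject to \eqref{eq:sys},}\\
(y,g)(0)=(y^0,g^0),\qquad (y,g)(T)=(y^T,g^T).
\end{gathered}}
\end{equation}
Solutions of problems with terminal sets or terminal costs are covered as well, since they are optimal between their own endpoints.

\begin{assumption}[Coercivity and controllability]\label{ass}\
\begin{enumerate}
\item[(a)] We have $\ell\ge0$ and $\|\xi\|\le C(1+\ell)$.
\item[(b)] For every $r$ there is $C(r)$ with the following property. If $\tau\ge1$, $\|y_0\|,\|y_1\|\le r$ and $d(g_0,g_1)\le r\tau$, then a process of duration $\tau$ and cost at most $C(r)\tau$ leads from $(y_0,g_0)$ to $(y_1,g_1)$.
\end{enumerate}
\end{assumption}

The assumption holds for the mechanical systems of Section~\ref{sec:trim} and for driftless bracket-generating systems on $G$ with $\ell=\|u\|^2$. On noncompact groups it excludes a speed limit.

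\begin{definition}[Optimality gap]
Let $H\subseteq G$ be a closed subgroup. The gap $\delta_H(I)$ of a process on $I=[t_0,t_1]$ is its cost on $I$ minus the infimum of the costs of all processes on $I$ which start at $(y,g)(t_0)$ and end in $\{y(t_1)\}\times Hg(t_1)$.
\end{definition}

If $I'\subseteq I$, then $\delta_H(I')\le\delta_H(I)$, because a competitor on $I'$ can be continued by a left translate of the given process.

\subsection{Trim primitives and resonant algebras}

A \emph{trim} is a process with constant $z$, so that $g(t)=g(0)\exp(t\xi)$. We call
\[
\sigma(\xi)\doteq\lim_{t\to\infty}\frac{|\exp t\xi|}{t}=\inf_{t>0}\frac{|\exp t\xi|}{t}
\]
its \emph{drift}. The function $\sigma$ is $\Ad$-invariant and satisfies $\sigma(\xi)\le\|\xi\|$.

\begin{definition}[Resonant algebra]
A Lie algebra is resonant if it is noncompact simple, or if it is an algebra of Euclidean motions $\R^j\rtimes\mf h$, where $j\ge2$ and $\mf h\subseteq\mf{so}(j)$ annihilates no nonzero vector.
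\end{definition}

Every resonant algebra contains an element $\zeta$ for which $\ad\zeta$ has a non-real eigenvalue. Thus $\g$ has no resonant quotient if it is \emph{triangular}, i.e., solvable with real $\ad$-eigenvalues. This includes all nilpotent algebras. Compact groups and the similarity groups $\R^j\rtimes(\R_{>0}\times SO(j))$ have no resonant quotient either. The algebras of $SE(2)$, $SE(3)$ and $SL(2,\R)$ are resonant.

\section{Reduction to cyclic variables}\label{sec:cyclic}

\begin{theorem}[Reduction to cyclic variables]\label{thm:cyclic}
Let $G$ be simply connected. There are a closed subgroup $H$, a compact manifold $B$, a smooth map $(b,\theta):G\to B\times\R^{n_\theta}$ and $\kappa\in(0,1]$, depending only on $G$, with the following properties.
\begin{enumerate}
\item[(a)] The fibers of $(b,\theta)$ are the cosets $Hg$. There are smooth families of linear maps $F_b,F_\theta$ such that $\dot g=g\xi$ implies
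\begin{equation}\label{eq:cyclic}
\dot b=F_b(b)\xi,\qquad\dot\theta=F_\theta(b)\xi .
\end{equation}
\item[(b)] Let Assumption~\ref{ass} hold. For every $E$ there is $C$ such that all optimal solutions of \eqref{eq:OCP} with $\|z\|_\infty\le E$ satisfy, for all $R\ge1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:windows}
\mu\big(\{t\in[0,T-R]\mid\delta_H([t,t+R])>\eps\}\big)\le C\eps^{-2}R^3\,T^{1-\kappa}.
\end{equation}
\item[(c)] If $\g$ has no resonant quotient, one can take $H=[G,G]$. Then $B$ is a point and $\dot\theta=\pi\xi$, where $\pi:\g\to\g/[\g,\g]$ is the projection.
\end{enumerate}
\end{theorem}

By (a), $\delta_H$ is the optimality gap in the \emph{cyclic problem}, where the equation for $g$ is replaced by \eqref{eq:cyclic} and the endpoints of $(y,b,\theta)$ are prescribed. There $\theta$ is a cyclic variable, and $b$ is an additional compact shape variable. We prepare the proof with two lemmas.

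\subsection{Collecting endpoint errors}

For any $v_1,\dots,v_M$ in a vector space of dimension $p$, there are indices $i_1\le\dots\le i_p$ and numbers $\lambda_j$ with
\begin{equation}\label{eq:basis}
\sum_{i=1}^Mv_i=\sum_{j=1}^p\lambda_jv_{i_j},\qquad|\lambda_j|\le M .
\end{equation}
Indeed, as in Auerbach's lemma, choose among the $v_i$ a basis of their span with maximal volume. By Cramer's rule, all $v_i$ have coordinates in $[-1,1]$.

Let $H'\subseteq H$ be closed subgroups of $G$, with $H'$ normal in $H$. For a class $a\in H/H'$ and $g\in G$ put $D(a,g)\doteq\min_{h\in a}d(g,hg)$. This is subadditive in $a$. We say that $H/H'$ has \emph{modulus} $\phi\ge1$ if $H/H'=V\times K$ with a vector group $V$ and a compact group $K$, the function $D$ is bounded on $K\times G$, and
\[
D(\lambda v,g)\le\phi(r,M)\quad\text{whenever } v\in V,\ g\in G,\ D(v,g)\le r,\ M\geq\max\{1,|\lambda|\}.
\]

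\begin{lemma}[Few improvable windows]\label{lem:step}
Let Assumption~\ref{ass} hold and let $H/H'$ have modulus $\phi$. Consider a process on $[0,T]$ with $\|z\|_\infty\le E$ and $\delta_{H'}([0,T])\le1$. Suppose that $\delta_H>\eps$ on each of $M\ge1$ non-overlapping windows $[t_i,t_i+R]$, where $R\ge1$ and $\eps\in(0,1]$. Then
\[
\eps M\le C\phi(CR,M),
\]
with $C$ independent of $T,R,M$ and $\eps$.
\end{lemma}

\begin{proof}
On each window choose a competitor which saves more than $\eps$ and whose group variable ends at $h_ig(t_i+R)$, $h_i\in H$. Both the original piece and the competitor cost at most $CR$. By Assumption~\ref{ass}(a) they have length at most $CR$ in $G$, whence $d(g(t_i),h_ig(t_i))\le CR$. The $V$-component $v_i$ of $h_iH'$ therefore satisfies $D(v_i,g(t_i))\le CR$.

Put $p\doteq\dim V$, $L\doteq\phi(CR,M)$ and $\tau\doteq(p+1)L$. If $M\le2\tau+1$, we are done. Otherwise $T\ge M>2\tau$. Discard the at most $2\tau+1$ windows with $t_i<2\tau$, and apply \eqref{eq:basis} to the remaining $v_i$. We modify the process as follows.
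\begin{enumerate}
\item Replace the piece on $[0,2\tau]$ by a process of duration $\tau$ with the same endpoints.
\item For $j=1,\dots,p$, insert at time $t_{i_j}$ a process of duration $L$ from $(y,g)(t_{i_j})$ to $(y,hg)(t_{i_j})$. Here $h$ represents $-\lambda_jv_{i_j}$ and moves $g(t_{i_j})$ by at most $L$.
\item Use the competitors on all remaining windows.
\end{enumerate}
Each operation in 2 and 3 left-translates everything that follows it, including the later modifications, by an element of $H$. By \eqref{eq:basis}, the $V$-components of these elements sum to zero. So the accumulated translation has its class in $K$. We cancel this class by appending a process of duration $L$ which covers a bounded distance.

The new process has duration $T$ and ends in $\{y(T)\}\times H'g(T)$. By Assumption~\ref{ass}(b), the piece in 1 and the $p+1$ added pieces can be chosen with total cost at most $C\tau$. Since $\ell\ge0$ and $\delta_{H'}([0,T])\le1$, we obtain $\eps(M-2\tau-1)\le1+C\tau$.
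\end{proof}

Call $H$ \emph{negligible} if there is a chain $\{e\}=H_0\subseteq\dots\subseteq H_l=H$ in which every $H_j/H_{j-1}$ has modulus $C(1+r)\sqrt M$.

\begin{lemma}\label{lem:chain}
If $H$ is negligible with a chain of length $l\ge1$, then Theorem~\ref{thm:cyclic}(b) holds with $\kappa=4^{1-l}$.
\end{lemma}

\begin{proof}
Let $S_j(R,\eps)$ be the set in \eqref{eq:windows} for $H_j$, and put $\kappa_j\doteq4^{1-j}$. We use induction on $j$. For the given modulus, Lemma~\ref{lem:step} yields $M\le CR^2/\eps^2$. A set whose $R$-separated subsets have at most $M$ elements has outer measure at most $2RM$. This settles $j=1$.

For $j\ge2$ put $R'\doteq2RT^{\kappa_j}$ and
\[
S\doteq\big(S_j(R,\eps)\cap[0,T-R']\big)\setminus S_{j-1}(R',1).
\]
Consider an $R$-separated subset of $S$ which lies in an interval of length $R'/2$, and let $t$ be its smallest element. Lemma~\ref{lem:step} applies on $[t,t+R']$ and bounds the number of elements by $CR^2/\eps^2$. Hence
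\[
\mu(S_j(R,\eps))\le CR'^3T^{1-4\kappa_j}+R'+C\eps^{-2}R^3\,(T/R'+1)\le C\eps^{-2}R^3T^{1-\kappa_j}.\qedhere
\]
\end{proof}

\subsection{Construction of the cyclic variables}

We use the following known estimates.
\begin{enumerate}
\item[(L1)] The Riemannian length of a connected Lie group is comparable to its word length, and to the word length of any closed cocompact subgroup on that subgroup. Here comparable means $1+|\cdot|\asymp1+|\cdot|'$ (\v Svarc--Milnor lemma).
\item[(L2)] In a simply connected nilpotent group of step $i$, we have $\log(2+|\exp X|)\asymp\log(2+\|X\|)$. On the last nontrivial term of the lower central series, $1+|\exp X|\asymp1+\|X\|^{1/i}$ \cite{Gui73}.
\item[(L3)] Let $\Sigma$ be simply connected and triangular, and let $\Sigma^\infty$ be the stable term of its lower central series. Then $1+|g|_\Sigma\asymp\log(2+|g|_{\Sigma^\infty})$ for $g\in\Sigma^\infty$ \cite{Gui80,Osin}; see also \cite[Theorem~6.1]{Cor08} and \cite[Sections 1 and 4]{Cor11}.
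\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
\emph{Step 1: A solvable subgroup.} Take a Levi decomposition $\g=\mf r\rtimes\mf l$ and an Iwasawa decomposition $\mf l=\mf n\oplus\mf a\oplus\mf k$, see \cite{Knapp}. The algebra $\mf p\doteq\mf r+\mf n+\mf a$ is solvable, and multiplication $P\times K\to G$ of the corresponding subgroups is a diffeomorphism. Thus $P$ is simply connected and $K=K_0\times\R^j$ with $K_0$ compact semisimple. Linear semisimple groups have finite center, so $\Ad_G(K)$ is compact. Hence $\R^j$ contains a lattice $Z$ which is central in $G$. The subgroup $PZ\cong P\times Z$ is closed and cocompact.

\emph{Step 2: Removing the rotations.} This is the classical shadow construction, cf.\ \cite{AG,Cor08}. Let $\mf m$ be the nilradical of $\mf p$. If $\mf l$ is compact, let $\mf c$ be a Cartan subalgebra of the centralizer of $\mf l$ in $\mf p=\mf r$. Otherwise, let $\mf c$ be a Cartan subalgebra of $\mf p$. In both cases $\mf c$ is nilpotent and $\mf p=\mf c+\mf m$; in the first case this uses $[\mf l,\mf r]\subseteq\mf m$.

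Decompose $\mf p_{\mathbb C}$ into the generalized weight spaces $\mf p_\alpha$ of $\mf c$. For $\alpha\neq0$ they lie in $\mf m_{\mathbb C}$. The weights vanish on $\mf c\cap\mf m$, and we extend them to $\mf p$ by zero on $\mf m$. For $X\in\mf p$ let $\Omega(X)$ act on $\mf p_\alpha$ as multiplication by $\mathrm i\operatorname{Im}\alpha(X)$. These are commuting real derivations. The closure $\mathbb T$ of $\exp\Omega(\mf p)$ is a torus of automorphisms of $P$, and it acts trivially on $\mf p/\mf m$. Let $\chi:P\to\mathbb T$ be the homomorphism with derivative $\Omega$. Then
\[
\Sigma\doteq\{p\,\chi(p)^{-1}\mid p\in P\}\subseteq P\rtimes\mathbb T
\]
is the kernel of the homomorphism $p\tau\mapsto\chi(p)\tau$. So $\Sigma$ is closed, normal and simply connected, and $P\rtimes\mathbb T=\Sigma\rtimes\mathbb T$. Its Lie algebra is spanned by $\mf m$ and the elements $X-\Omega(X)$, $X\in\mf c$, all of which have real $\ad$-eigenvalues. By Lie's theorem, $\Sigma$ is triangular. We put $H\doteq[\Sigma,\Sigma]$. Then $H\subseteq\exp\mf m\subseteq P$.

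\emph{Step 3: Proof of (a).} Let $W$ be the vector group $\Sigma/H$. Write $g=pk$ with $k=(k_0,\varphi)\in K_0\times\R^j$, and let $w\in W$ be the class of $p\chi(p)^{-1}$. Define
\[
b\doteq(\chi(p),kZ)\in B\doteq\mathbb T\times K/Z,\qquad\theta\doteq(w,\varphi).
\]
The map $p\mapsto(w,\chi(p))$ is a homomorphism $P\to W\rtimes\mathbb T$ with kernel $H$. So the fibers of $(b,\theta)$ are the cosets $Hg$. Moreover, $\dot g=g\xi$ is equivalent to $p^{-1}\dot p+\dot kk^{-1}=\Ad_k\xi$. Thus $p^{-1}\dot p\in\mf p$ and $\dot kk^{-1}\in\mf k$ are linear in $\xi$, with coefficients depending only on $kZ$. The left-invariant vector fields of $W\rtimes\mathbb T$ do not depend on $w$, and \eqref{eq:cyclic} follows.

\emph{Step 4: Proof of (b).} Descend from $H$ to $\Sigma^\infty$ along the lower central series of $\Sigma$, and from there to $\{e\}$ along that of the nilpotent group $\Sigma^\infty$. This gives a chain $(H_j)$ of characteristic subgroups of $\Sigma$ whose factors $V=H_j/H_{j-1}$ are vector groups. Apply (L2) and (L3) to $\Sigma/H_{j-1}$. For $v\in V$, the length in this group satisfies $1+|v|\asymp\log(2+\|v\|)$ or $1+|v|\asymp1+\|v\|^{1/i}$ with $i\ge2$. In both cases
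\begin{equation}\label{eq:sqrt}
|\lambda v|\le C(1+|v|)\sqrt M\qquad\text{for } M\ge\max\{1,|\lambda|\}.
\end{equation}
By (L1), the lengths of $G$, $P$, $P\rtimes\mathbb T$ and $\Sigma$ are comparable on $H$. For $g=pk$ we have $d(g,hg)=|p^{-1}hp|+O(1)$, because $K/Z$ is compact. Hence $1+D(v,g)\asymp1+|p^{-1}vp|$, uniformly in $g$. Conjugation by $p$ is linear on $V$, so \eqref{eq:sqrt} shows that $H$ is negligible. Lemma~\ref{lem:chain} gives (b).

\emph{Step 5: Proof of (c).} If $\g$ has no resonant quotient, then $\mf l=\mf k$ is compact and $G=P\rtimes K$. The group $K$ centralizes $\mf c$ and acts trivially on $\mf p/\mf m$. So it commutes with $\mathbb T$ and preserves $\chi$, $\Sigma$ and all $H_j$. We obtain a homomorphism $G\to W\rtimes(\mathbb T\times K)$ with kernel $H$.

Let $W_1$ be the invariant complement of the fixed vectors of $\mathbb T\times K$ in $W$. It lies in the image of $\mf m$, since $\mathbb T\times K$ acts trivially modulo $\mf m$. Hence the image of $\g$ in $W_1\rtimes\mf{so}(W_1)$ contains all translations. Its rotational part annihilates no nonzero vector, because $\chi(P)\times K$ is dense in $\mathbb T\times K$. As this quotient is not resonant, $W_1=0$.

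Consequently $G/H=(P/H)\times K$ with $P/H$ abelian. So $[G,G]=HK$, and $[G,G]/H$ is a compact normal subgroup of $G/H$. The function $D$ is bounded on it. Adding this factor to the chain shows that $[G,G]$ is negligible.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Transfer of turnpike estimates]\label{cor:transfer}
In the situation of Theorem~\ref{thm:cyclic}(b), let $\psi:[0,T]\to[0,C_1]$ be measurable. Suppose that $\int_I\psi\le C_1$ for every interval with $\delta_H(I)\le1$. Then $\int_0^T\psi\le CT^{1-\kappa/4}$.
\end{corollary}

\begin{proof}
Take $R=T^{\kappa/4}$. By Fubini's theorem and \eqref{eq:windows},
\[
\int_0^T\psi\le2C_1R+\frac1R\int_0^{T-R}\Big(\int_t^{t+R}\psi\Big)\dd t\le C\big(R+T/R+R^3T^{1-\kappa}\big).\qedhere
\]
\end{proof}

The intended choice is $\psi=\alpha(\dist(\cdot,\mathcal M))$ for a manifold $\mathcal M$ and a comparison function $\alpha$. The hypothesis is then the usual estimate derived from strict dissipativity and cost controllability, as in \cite{FFOSW}, but it is needed only for the cyclic problem.

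\begin{lemma}[Commutators have no drift]\label{lem:drift}
If $\g$ has no resonant quotient, then $\sigma=0$ on $[\g,\g]$.
\end{lemma}

\begin{proof}
We may assume that $G$ is simply connected. Use the chain of Step~4, which is normal in $G$ by Step~5. For $g\in[G,G]$ we show that $|g^n|=o(n)$ in $G/H_j$, by descending induction on $j$. For $H_j=[\Sigma,\Sigma]$, the image of $[G,G]$ is compact.

Suppose that the claim holds for $j$, and work in $G/H_{j-1}$. Given $\eps>0$, choose $n$ with $g^n=vq$, where $v\in H_j/H_{j-1}$ and $|q|\le\eps n$. Applying \eqref{eq:basis} to the vectors $q^ivq^{-i}$, $0\le i<M$, gives
\[
g^{nM}=q^{i_1}(\lambda_1v)\,q^{i_2-i_1}(\lambda_2v)\cdots(\lambda_pv)\,q^{M-i_p}.
\]
By \eqref{eq:sqrt}, this has length at most $\eps nM+O(\sqrt M)$. Let $M\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{remark}[Geodesics]
For $\xi=u$ and $\ell=\|u\|^2$, the optimal solutions are minimizing geodesics. If $\g$ has no resonant quotient, Corollary~\ref{cor:transfer} shows that, at unit speed, the component of the body velocity in $[\g,\g]$ has squared $L^2$-norm $O(T^{1-\kappa/4})$. In contrast to the nilpotent case \cite{Amm}, this component need not vanish on bi-infinite minimizers. The semicircles in the hyperbolic plane, viewed as the affine group of the line, are examples.
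\end{remark}

\section{Trim turnpikes for convex mechanical problems}\label{sec:trim}

Consider a fully actuated mechanical system on $\R^{n_s}\times G$, $n_s\ge0$, with the accelerations as inputs:
\begin{equation}\label{eq:mech}\tag{M}
\dot s=v_s,\qquad(\dot v_s,\dot\xi)=u,\qquad\dot g=g\xi,\qquad y=(s,v_s,\xi).
\end{equation}
By a \emph{convex problem} we mean \eqref{eq:OCP} for \eqref{eq:mech} with unconstrained input and a cost $\ell\in C^2$ such that $\gamma I\preceq\nabla^2\ell\preceq\gamma^{-1}I$ for some $\gamma>0$. The name refers to the cost; the constraint on $g(T)$ is in general not convex. The boundary data have \emph{size $r$} if $\|y^0\|,\|y^T\|\le r$ and $d(g^0,g^T)\le rT$.

The trim manifold in the state-input space is $\cT\doteq\{z\mid v_s=0,\ u=0\}$. For $\rho\in\g/[\g,\g]$, let $z_\rho=(y_\rho,0)$ be the unique solution of the steady-state problem
\begin{equation}\label{eq:SOP}\tag{SOP$_\rho$}
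\boxed{\ \min_{z\in\cT}\ \ell(z)\quad\text{subject to}\quad\pi\xi=\rho.\ }
\end{equation}
By the implicit function theorem, $z_\rho$ and its Lagrange multiplier are $C^1$ in $\rho$. We call $\cT^\star\doteq\{z_\rho\}_\rho\subseteq\cT$ the \emph{manifold of optimal trims}.

\begin{definition}[Time away from a manifold]
For $\mathcal M\in\{\cT,\cT^\star\}$, let $\nu_{\mathcal M}(T;r,\eps)$ be the supremum of $\mu(\{t\mid\dist(z(t),\mathcal M)>\eps\})$ over all optimal solutions with horizon $T$ and data of size $r$.
\end{definition}

Boundedness of $\nu_{\mathcal M}$ in $T$ is the manifold turnpike property of \cite{FFOSW}, here including the input and uniformly in the target.

\begin{theorem}[Symmetries which force trims]\label{thm:class}
For a connected Lie group $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] The algebra $\g$ has no resonant quotient.
\item[(ii)] The drift $\sigma$ vanishes on $[\g,\g]$.
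\item[(iii)] Every convex problem on $G$ satisfies $\nu_\cT(T;r,\eps)=o(T)$ for all $r,\eps>0$.
\item[(iv)] There is $\kappa'>0$ such that, for every convex problem on $G$ and every $r$, all optimal solutions with data of size $r$ satisfy
\[
\int_0^T\dist(z(t),\cT^\star)^2\dd t\le C\,T^{1-\kappa'},
\]
where $C$ depends on the problem and on $r$.
\end{enumerate}
If these conditions hold and $\g$ is the direct sum of a metabelian and a compact algebra, then $\nu_{\cT^\star}(T;r,\eps)$ is bounded in $T$ for every convex problem and all $r,\eps>0$. If they fail, there are a convex problem with quadratic cost and $r,\eps>0$ such that $\nu_\cT(T;r,\eps)\ge\eps T$ for all large $T$.
\end{theorem}

The equivalence of (i) and (ii) is a statement about distortion in Lie groups, for which we claim no novelty.

\subsection{A priori bounds}

\begin{lemma}\label{lem:bounds}
After adding a constant to $\ell$, every convex problem satisfies Assumption~\ref{ass}. Optimal solutions exist. For every $r$ there is $E$ such that those with data of size $r$ satisfy $\|z(t)\|\le E$ and $\|z(t)-z(t')\|\le E|t-t'|^{1/2}$.
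\end{lemma}

\begin{proof}
We may assume $\ell\asymp1+\|z\|^2$, which gives Assumption~\ref{ass}(a).

\emph{Steering.} If $\tau\ge1$ and $\|y_0\|+\|y_1\|+d(g_0,g_1)\le r\tau$, the two states can be joined in time $\tau$ at a cost of at most
\begin{equation}\label{eq:steer}
C(\|y_0\|^2+\|y_1\|^2)+C(r)\tau .
\end{equation}
Indeed, use an interval of length $1/3$ at each end to steer the linear system for $y$ between $y_i$ and $0$. This moves $g$ by at most $C\|y_i\|$. In between, follow a shortest geodesic from rest to rest. Along unit-speed geodesics the derivative of the body velocity is bounded, by the Euler--Arnold equation. So this can be done with $\|z\|\le C(r)$. Assumption~\ref{ass}(b) follows. Existence follows by the direct method, since weak $L^2$-convergence of $u$ implies uniform convergence of $y$ and $g$.

\emph{Bound on $y$.} By \eqref{eq:steer}, the optimal cost is at most $CT$. Let $\Lambda\ge\max\{r,1\}$; the constants $C$ in this paragraph do not depend on $\Lambda$. Let $I$ be a component of $\{t\mid\|y(t)\|>\Lambda\}$, and let $Q$ be the cost on $I$. On $I$ we have $1+\|\xi\|\le C\ell/\Lambda$. So $|I|$ and the length of $g|_I$ are at most $CQ/\Lambda$. Put $\tau\doteq\Lambda+CQ/\Lambda$. If $\Lambda$ is large and $T\ge32\Lambda$, then $\tau\le T/16$. By averaging, $[0,T]\setminus I$ contains an interval of length $4\tau$ and cost at most $C\tau$. Its first and last quarters contain times at which $\|y\|\le C$, and between these times $g$ moves by at most $C\tau$. Using \eqref{eq:steer}, replace the piece between these times by one whose duration is shorter by $\tau$. Also replace the piece on $I$ by one whose duration is longer by $\tau$. Optimality gives $Q\le C\Lambda^2+CQ/\Lambda$.

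Now fix $\Lambda$ large. Then $Q$ is bounded, and so is $\sup_I\|y\|\le\Lambda+CQ$. For $T<32\Lambda$, the bound on the total cost suffices. Once $y$ is bounded, optimality and \eqref{eq:steer} bound the cost on every interval of length one.

\emph{Regularity.} On such an interval, use the variations $(s+\epsilon\varphi_1,\,g\exp(\epsilon\varphi_2))$ with test functions $\varphi=(\varphi_1,\varphi_2)$. To first order, $\xi$ varies by $\dot\varphi_2+[\xi,\varphi_2]$, and $u$ varies by $\ddot\varphi+(0,[\dot\xi,\varphi_2]+[\xi,\dot\varphi_2])$. The first variation of the cost vanishes. Thus, in the sense of distributions,
\[
\frac{\mathrm d^2}{\mathrm dt^2}\nabla_u\ell(z)=\dot a_1+a_0,\qquad\|a_1\|_{L^2}+\|a_0\|_{L^1}\le C.
\]
As $\nabla_u\ell(z)$ is bounded in $L^2$, it is bounded in $H^1$. By the bounds on the Hessian, $u$ is a Lipschitz function of $(y,\nabla_u\ell)$. So $z$ is bounded in $H^1$ on every unit interval.
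\end{proof}

\subsection{Sufficiency via dissipativity}

In this subsection we assume (i). Optimal solutions lift to optimal solutions on the universal cover, with the same $z$. We may therefore take $G$ simply connected. We write $\delta\doteq\delta_{[G,G]}$.

\begin{lemma}\label{lem:diss}
Consider a process with $\|z\|_\infty\le E$ on $I=[t_0,t_1]$, $|I|\ge2$. Let $\rho$ be the mean of $\pi\xi$ over $I$. Then
\[
\int_I\|z-z_\rho\|^2\dd t\le C\big(\delta(I)+\beta\big),\qquad\beta\doteq\|y(t_0)-y_\rho\|+\|y(t_1)-y_\rho\|.
\]
\end{lemma}

\begin{proof}
The constraints of \eqref{eq:SOP} read $\dot y=0$ and $\dot\theta=\rho$. The multiplier rule and convexity give the strict dissipation inequality
\[
\ell(z)-\ell(z_\rho)\ge\lambda_y^\top\dot y+\lambda_\theta^\top(\dot\theta-\rho)+\tfrac\gamma2\|z-z_\rho\|^2 .
\]
Here $\rho$, $\beta$ and $\lambda_y$ are bounded in terms of $E$. The term with $\lambda_\theta$ integrates to zero. So the cost on $I$ is at least $|I|\ell(z_\rho)-C\beta+\frac\gamma2\int_I\|z-z_\rho\|^2$.

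On the other hand, the deviation $(y-y_\rho,\ \theta-\theta(t_0)-(t-t_0)\rho)$ obeys a controllable linear system, and it has norm at most $\beta$ at both ends. Steer it to zero during the first unit of time, and to its terminal value during the last. This is a competitor for $\delta(I)$ with cost at most $|I|\ell(z_\rho)+C\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, first part]
Lemma~\ref{lem:drift} gives (ii). By Lemmas~\ref{lem:bounds} and~\ref{lem:diss} and Theorem~\ref{thm:cyclic}(c), Corollary~\ref{cor:transfer} applies to $\psi=\dist(z,\cT^\star)^2$. This gives (iv), which implies (iii) by Chebyshev's inequality.

Now let $\g$ also be the sum of a metabelian and a compact algebra. Then $[G,G]=V\times K$, with a closed normal vector subgroup $V$ and a compact normal subgroup $K$. Expanding in a basis of $V$ and using (ii), we get $|v|=o(\|v\|)$ as $\|v\|\to\infty$. Since $D(v,g)=|g^{-1}vg|$, the group $[G,G]/\{e\}$ has the modulus
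\[
\phi(r,M)=1+\sup\{|\lambda v|\mid v\in V,\ |v|\le r,\ |\lambda|\le M\},
\]
which is $o(M)$ for fixed $r$. Fix $R\ge2$. By Lemma~\ref{lem:step}, we have $[t-R,t+R]\subseteq[0,T]$ and $\delta([t-R,t+R])\le1/R$ for all $t\in[0,T]$ outside a set whose measure is bounded in $T$.

For such $t$, Lemma~\ref{lem:diss} gives $\int_{t-R}^{t+R}\|z-z_\rho\|^2\le C$, with $C$ independent of $R$. So there are $t_0\in[t-R,t-R/2]$ and $t_1\in[t+R/2,t+R]$ at which $\|y-y_\rho\|\le CR^{-1/2}$. The mean $\rho'$ of $\pi\xi$ over $[t_0,t_1]$ satisfies $\|\rho'-\rho\|\le CR^{-1/2}$. A second application of Lemma~\ref{lem:diss} yields $\int_{t_0}^{t_1}\|z-z_{\rho'}\|^2\le CR^{-1/2}$. By the uniform H\"older bound, $\|z(t)-z_{\rho'}\|\le\eps$ if $R$ is large enough. Hence $\nu_{\cT^\star}$ is bounded.
\end{proof}

\subsection{Necessity via resonance}

In a resonant algebra, a steady rotation can be perturbed by an oscillation of amplitude $a$ which produces a drift of order $a$. We choose the cost so that trims of comparable cost drift only at order $a^2$.

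\begin{proof}[Proof of Theorem~\ref{thm:class}, second part]
Let $\mf b$ be a resonant quotient of $\g$. Let $\Gamma$ be its adjoint group in the simple case, and $\Gamma=SE(j)$ in the Euclidean case. The connected subgroup of $\Gamma$ with algebra $\mf b$ has trivial center. So the quotient map integrates to a homomorphism $\Phi:G\to\Gamma$. Below, lengths and drifts refer to $\Gamma$.

There are $\zeta\in\mf b$, generating a relatively compact subgroup, and $X\in[\zeta,\mf b]$ with $\sigma(X)>0$. In the Euclidean case, take $0\ne\zeta\in\mf h$ and a nonzero translation in the range of $\zeta$. In the simple case, take a Cartan decomposition $\mf b=\mf k\oplus\mf q$, any $0\ne\zeta\in\mf k$, and $0\ne X\in[\zeta,\mf q]$. Such an $X$ exists because $\mf q$ generates $\mf b$. Then $\ad X$ has a positive eigenvalue, and $\log\|\Ad_g\|\le C|g|$ gives $\sigma(X)>0$. Since $\Phi$ is Lipschitz, a preimage of $X$ in $[\g,\g]$ violates (ii).

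\emph{Drift of trims.} Let $\Pi$ be the projection onto the kernel of $\ad\zeta$ along its range, in the Lie algebra of $\Gamma$. Apply the inverse function theorem to $(Y,\omega)\mapsto\Ad_{\exp Y}(\zeta+\omega)$, with $Y$ in the range and $\omega$ in the kernel. For small $\eta$, it shows that $\zeta+\eta$ is conjugate to $\zeta+\omega$, where $[\zeta,\omega]=0$ and $\omega=\Pi\eta+O(\|\eta\|^2)$. Moreover $\sigma(\zeta+\omega)\le\|\omega\|$. Hence
\[
\sigma(\zeta+\eta)\le\hat\sigma(\zeta+\eta)\doteq C_0\big(\|\Pi\eta\|+\|\eta\|^2\big).
\]
After enlarging $C_0$, this holds for all $\eta$.

\emph{A cheap gait.} Let $\iota:\mf b\to\g$ be a linear right inverse of $\Phi_*$. For $a\in(0,1)$ take $n_s=0$ and
\[
\ell=\|\xi-\iota\zeta\|^2+a^{-2}\|\Pi(\Phi_*\xi-\zeta)\|^2+\|u\|^2 .
\]
Consider the process with $g(0)=e$ and $\xi(t)=\iota(\zeta+a\,e^{-t\ad\zeta}X)$. The middle term of $\ell$ vanishes along it, so its cost is at most $C_1a^2T$, with $C_1$ independent of $a$. It satisfies $\Phi(g(t))=\exp(atX)\exp(t\zeta)$. The size of its boundary data is bounded in $T$. Every optimal solution with the same data therefore satisfies
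\begin{equation}\label{eq:gait}
|\Phi(g(T))|\ge a\sigma(X)T-C,\qquad\int_0^T\hat\sigma(\Phi_*\xi)\dd t\le C_2a^2T,
\end{equation}
with $C_2$ independent of $a$. The second bound uses the Cauchy--Schwarz inequality. Fix $a<\sigma(X)/C_2$, and let $E$ be given by Lemma~\ref{lem:bounds}.

Suppose that such optimal solutions satisfy $\int_0^T\|u\|=o(T)$ along a sequence $T\to\infty$. The continuous functions $Y\mapsto2^{-n}|\exp2^nY|$ decrease to $\sigma\le\hat\sigma$. By compactness, for each $\epsilon>0$ there is $R$ with $|\exp(R\Phi_*\xi)|\le R(\hat\sigma(\Phi_*\xi)+\epsilon)$ for all $\|\xi\|\le E$. Cut $[0,T]$ into windows of length $R$. If the integral of $\|u\|$ over a window $I$ is small enough, then $\xi$ is nearly constant on $I$, and $\Phi(g)$ is displaced by at most $\int_I\hat\sigma(\Phi_*\xi)+2\epsilon R$. There are only $o(T)$ other windows. Thus $|\Phi(g(T))|\le(C_2a^2+2\epsilon)T+o(T)$, which contradicts \eqref{eq:gait} for small $\epsilon$.

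Hence $\liminf_{T\to\infty}\frac1T\int_0^T\|u\|>0$. Since $\dist(z,\cT)=\|u\|\le E$, we get $\nu_\cT(T;r,\eps)\ge\eps T$ for suitable $r,\eps$ and all large $T$. So (iii) and (iv) fail.
\end{proof}

\section{An example with unboundedly many maneuvers}\label{sec:example}

The boundedness assertion of Theorem~\ref{thm:class} does not extend from derived length two to derived length three.

\begin{theorem}\label{thm:example}
There are a triangular Lie group of derived length three, a convex problem on it with quadratic cost, and $r,\eps,\kappa_0>0$ such that $\nu_\cT(T;r,\eps)\ge T^{\kappa_0}$ along a sequence $T\to\infty$.
\end{theorem}

One part of the terminal constraint will force a cyclic variable $\vartheta$ to oscillate. A second part will force a maneuver in every period.

\begin{proof}
\emph{The group.} On $\R^{11}$, with coordinates $(\vartheta,x_+,x_-,A_1,A_2,a,c,q_1,q_2,q_3,m)$, consider the vector fields
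\begin{align*}
X_0&=c\,\partial_{q_1}+q_1\partial_{q_2}+q_2\partial_{q_3}+q_3^2\partial_m,&
X_+&=e^{\vartheta}\partial_{x_+},\\
X_1&=\partial_\vartheta+a\,\partial_{q_1}+\partial_{q_3},&
X_-&=e^{-\vartheta}\big(\partial_{x_-}+x_+\partial_{A_1}+2x_+^2x_-\partial_{A_2}\big),
\end{align*}
together with
\[
a\partial_{q_2},\quad a\partial_{q_3},\quad\psi\partial_m,\quad
\partial_{A_1}+4x_+x_-\partial_{A_2},\quad e^{\vartheta}x_-\partial_{A_2},\quad e^{-\vartheta}x_+\partial_{A_2},\quad\partial_{A_2}.
\]
Here $\psi$ runs through the monomials of degree at most two in $(a,c,q_1,q_2,q_3)$. Computing the brackets shows that these fields are a basis of a Lie algebra $\g$. The fields other than $X_1$ span a nilpotent ideal, on which $\ad X_1$ has eigenvalues $0,\pm1$. So $\g$ is triangular. We have $X_\pm=\pm[X_1,X_\pm]$. The second derived algebra contains $[X_+,X_-]\ne0$ and consists of commuting fields in the directions $\partial_m,\partial_{A_1},\partial_{A_2}$. Hence the derived length is three.

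The fields are complete, so the simply connected group $G$ acts on $\R^{11}$ from the right \cite{Pal}. Consequently, two processes with the same endpoints in $G$ steer any given point of $\R^{11}$ to the same point.

Declare the basis orthonormal, and denote the coefficients of $X_0,X_1,X_\pm$ in $\xi$ by $\xi_0,\xi_1,\xi_\pm$. Take $n_s=0$ and
\[
\ell=\|\eta\|^2+\|u\|^2,\qquad\eta\doteq\xi-(X_0+X_++X_-).
\]
Since $X_\pm\in[\g,\g]$, we have $\xi_\pm=1$ on $\cT^\star$.

\emph{A reference process.} Let $L\to\infty$, $h=L^{9/10}$, $N=\lfloor L^{\kappa_1}\rfloor$ and $T=2\pi NL$, where $\kappa_1>0$ is fixed below. Put $\Theta(s)=s/2+\sin s$. Let $\chi:\R\to[-1,1]$ be $2\pi L$-periodic and $2$-Lipschitz. We require $\chi=-1$ within distance $L^{4/5}$ of $2\pi L/3+2\pi L\mathbb Z$, and $\chi=1$ beyond distance $L^{4/5}+1$. The reference process is given by $g(0)=e$ and
\[
\xi(t)=X_0+\tfrac hL\Theta'(t/L)X_1+\chi(t)X_++X_- .
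\]
Its cost is at most $CNL^{4/5}$, and the size of its boundary data is bounded. Take an optimal solution with the same data. By Lemma~\ref{lem:bounds}, it is bounded uniformly in $L$.

Let both processes act on the following point of $\R^{11}$: $a=L^{-2}$, $c=-h/(2L^3)$, $q_2=-3h/(2L)$, the coordinate $x_-$ is such that $x_-(T)=0$, and all other coordinates vanish. Along the reference process, $\vartheta=h\Theta(t/L)$, $q_1=hL^{-2}\sin(t/L)$, $q_2=-\dot\vartheta$ and $q_3=0$. So $m(T)=0$ for both processes.

\emph{Step 1: The optimal solution satisfies $\vartheta=h\Theta(t/L)+o(h)$ uniformly.} Use the time $s=t/L\in[0,2\pi N]$, and put $\bar\Theta=\vartheta/h$ and $Q_i=L^{3-i}q_i/h$. Let $O^*$ denote a bound up to a factor $CN^C$, with exponent independent of $\kappa_1$. The cost bound gives $\|\eta\|_{L^1}+\|\eta\|_{L^2}=O^*(L^{-1/10})$. As $\bar\Theta'=L^{1/10}\xi_1$, also $\|\bar\Theta'\|_{L^2}=O^*(1)$. The equations read
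\begin{align*}
Q_1'&=\bar\Theta'-\tfrac12\xi_0,&Q_2'&=\xi_0Q_1+O(\|\eta\|),\\
Q_3'&=\xi_0Q_2+\bar\Theta'+O(\|\eta\|),&m'/(Lh^2)&=Q_3^2+O\big(\|\eta\|(1+\|Q\|^2)\big),
\end{align*}
where $|\xi_0-1|\le\|\eta\|$. Successive integration gives $\|Q\|_\infty+\|Q'\|_{L^2}=O^*(1)$. From $m(0)=m(T)=0$ we get $\|Q_3\|_{L^2}^2=O^*(L^{-1/10})$. Since $Q_3(0)=0$, this yields $\|Q_3\|_\infty^2\le2\|Q_3\|_{L^2}\|Q_3'\|_{L^2}=O^*(L^{-1/20})$. Integrating the first three equations, we find
\[
\bar\Theta(s)+\int_0^s(s-s')\big(\bar\Theta(s')-\tfrac12s'\big)\dd s'=\tfrac32s+\varrho(s),\qquad\|\varrho\|_\infty=O^*(L^{-1/40}).
\]
The function $\Theta$ solves this equation with $\varrho=0$. Hence
\[
\bar\Theta(s)-\Theta(s)=\varrho(s)-\int_0^s\sin(s-s')\varrho(s')\dd s'=O^*(L^{-1/40}).
\]
We fix $\kappa_1$ so small that this tends to zero.

\emph{Step 2: The values of $A_1(T)$ and $A_2(T)$.} This step applies to both processes. Put $Y_\pm\doteq e^{\mp\vartheta}x_\pm$ and $w\doteq x_+x_-=Y_+Y_-$. Then
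\begin{equation}\label{eq:Y}
Y_+(t)=\int_0^te^{\vartheta(t')-\vartheta(t)}\xi_+(t')\dd t',\qquad
Y_-(t)=-\int_t^Te^{\vartheta(t)-\vartheta(t')}\xi_-(t')\dd t'.
\end{equation}
We have $\Theta(s+2\pi)=\Theta(s)+\pi$. On $[0,2\pi]$, the function $\Theta$ takes values in $[0,\pi]$ and decreases only on $[2\pi/3,4\pi/3]$. Moreover,
\[
\Theta(2\pi/3)-\Theta(\pi)=\Theta(\pi)-\Theta(4\pi/3)\doteq\Delta>0 .
\]
Put $\Lambda\doteq e^{h\Delta}$, and write $\lesssim$ for an inequality up to a factor $\Lambda^{o(1)}$. Note that $T\lesssim1$. Divide $[0,T]$ into $N$ periods with midpoints $t_i=(2i-1)\pi L$. Step~1 and \eqref{eq:Y} give:
\begin{itemize}
\item $(1+|Y_+|)(1+|Y_-|)\lesssim\Lambda^2$ at all times;
\item $|Y_+|\lesssim\Lambda$ on the first half of each period, and $|Y_-|\lesssim\Lambda$ on the second half;
\item $|Y_\pm|\lesssim1$ at the ends of each period.
\end{itemize}
We have $\dot w=Y_-\xi_++Y_+\xi_-$ and, for $n=1,2$,
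\[
\dot A_n=nw^{n-1}Y_+\xi_-+O\big((1+|Y_+|)^{n-1}(1+|Y_-|)^{n-1}\big).
\]
Thus $|\dot A_n|\lesssim\Lambda^{2n-1}$ on first halves, and $|\frac{\mathrm d}{\mathrm dt}(A_n-w^n)|\lesssim\Lambda^{2n-1}$ on second halves. Summing over the periods gives
\begin{equation}\label{eq:power}
\Big|A_n(T)+\sum_{i=1}^Nw(t_i)^n\Big|\lesssim\Lambda^{2n-1},\qquad n=1,2.
\end{equation}

\emph{Step 3: A maneuver in every period.} In \eqref{eq:Y}, times outside the $i$-th period contribute at most $CTe^{-\pi h/2+o(h)}\le1$ to $|Y_\pm(t_i)|$. For the reference process, the contribution of the $i$-th period to $Y_\pm(t_i)$ is independent of $i$. For both signs it has the form $-\Lambda^{1+o(1)}$. For $Y_+$ this holds because the exponential factor is at most $\Lambda e^{-\sqrt L/C}$ wherever $\chi\ne-1$. So there is a number $W=\Lambda^{2+o(1)}$ such that the reference process satisfies $|w(t_i)-W|\lesssim\Lambda$ for all $i$.

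Both processes have the same $A_1(T)$ and $A_2(T)$. Expanding the square and using \eqref{eq:power}, we obtain for the optimal solution
\[
\sum_{i=1}^N\big(w(t_i)-W\big)^2\lesssim\Lambda^3 .
\]
For large $L$, this forces $w(t_i)\ge W/2$ for every $i$. Suppose that $\xi_+\ge0$ and $\xi_-\ge0$ throughout the $i$-th period. Then $Y_+(t_i)\ge-1$ and $Y_-(t_i)\le1$. Together with $|Y_\pm(t_i)|\lesssim\Lambda$, this gives $w(t_i)\lesssim\Lambda$, a contradiction. Hence $\min\{\xi_+,\xi_-\}<0$ at some time in every period.

Finally, apply Theorem~\ref{thm:class}(iv) to subarcs of the optimal solution. It yields $R$, independent of $L$, such that every subinterval of length $R$ contains a time with $\min\{\xi_+,\xi_-\}\ge1/2$. So each period contains an interval of length $R$ on which $\int\|u\|\ge1/2$. As $\|u\|\le E$, we have $\|u\|>1/(4R)$ on a subset of measure at least $1/(4E)$. The total time away from $\cT$ is thus at least $N/(4E)$, and $N\asymp T^{\kappa_1/(1+\kappa_1)}$.
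\end{proof}

\section{Conclusions and Outlook}\label{sec:end}

Under controllability and coercivity, a simply connected symmetry group constrains bounded optimal solutions on most time windows only through cyclic variables and a compact shape variable. For convex mechanical problems, this gives a complete criterion for trims to fill all but a vanishing fraction of the horizon. The rigid motion groups violate it: there, oscillating gaits can outperform motions made of long trims.

Several questions remain. Our exponents are not optimized, and we obtain no exponential estimates. We also do not characterize the groups for which the time away from the trims is always bounded. By Theorems~\ref{thm:class} and~\ref{thm:example}, this class contains all metabelian groups without resonant quotient, but not all triangular groups of derived length three. Finally, it would be useful to weaken Assumption~\ref{ass}(b) so as to admit speed limits, and to describe the optimal gaits on $SE(2)$ and $SE(3)$.

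\end{document}
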